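\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{When Does Self-paced Learning Optimize an Objective?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Self-paced learning (SPL) alternates between weighting samples by their losses and fitting a model to the weighted samples. Meng, Zhao and Jiang proved that, at a fixed age parameter, this is majorization minimization on a latent objective. In practice the age is often recomputed from the current losses, and their theorem no longer applies. This study determines exactly when its conclusion survives. We prove a dichotomy for every rule that maps losses to weights, with no regularity assumption: either the iteration is majorization minimization on a latent objective, or it cycles on a strongly convex regression problem with two features. We then identify all latent objectives, for monotone age rules under every self-paced regularizer and for continuous age rules under regularizers that are affine in the age. For regularizers proportional to the age, the only scale-free rules with an objective are those that hold a regularization budget constant. In particular, the common quantile rule has no objective under any of the standard soft regularizers. A five-sample least squares example exhibits the failure and its repair.
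\end{abstract}

\end{frontmatter}

\section{Introduction}

\emph{Self-paced learning} (SPL) \cite{KPK} gives large weights to samples with small losses, refits the model, and repeats. An age parameter $\lambda$ decides which losses count as small. Meng, Zhao and Jiang \cite{MZJ} explained what this alternating optimization strategy (AOS) does. By their main theorem, the weighted loss at a fixed age is, up to a constant, a tangent upper bound of a latent objective $\sum_iF_\lambda(\ell_i)$. Hence AOS is a \emph{majorization minimization} (MM) algorithm. Later work proved that its cluster points are critical \cite{MLM}, extended the objective to curriculum constraints \cite{LMM}, and traced the solutions as functions of $\lambda$ \cite{GAGA}.

All of these results take the age as given from outside. But a useful age has the scale of the losses, so it is often read off from them. Two examples are a quantile, chosen so that a prescribed portion of the samples is used \cite{SPaR,LMM}, and the mean plus a multiple of the standard deviation \cite{Erbil}. The function $\sum_iF_\lambda(\ell_i)$ then moves with the iterate, and it is unclear whether anything is being minimized. Objectives are known for some specially designed rules \cite{RVD,SS,OZS,KA}. To our knowledge, the rules that have one have not been characterized.

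We give such a characterization. It has three parts.

First, we prove that the MM interpretation is necessary for the iteration to be reliable (Theorem \ref{t1}). Any map from losses to weights either has a latent objective or cycles on an absolute-loss regression problem with two features and an elastic net penalty. A ridge penalty suffices for piecewise smooth maps. On a cycle, no function of the model can decrease strictly at every step.

Second, we find all latent objectives of SPL with a loss-dependent age. Theorem \ref{t2} treats every self-paced regularizer and every monotone age rule. The theorem of \cite{MZJ} is the case of a constant rule. Theorem \ref{t3} treats continuous rules, monotone or not, for a class of regularizers that includes the hard, linear, LOG and EXP ones.

Third, we settle the rules used in practice. For regularizers proportional to the age, just one one-parameter family of scale-free rules has an objective (Theorem \ref{t4}). The quantile rule with soft weights and the mean-plus-deviation rule with hard weights can both cycle (Corollary \ref{c5}).

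Section 2 reviews earlier work. Section 3 states and explains the results, Section 4 works out an example, and Section 5 concludes. The proofs are in the Appendix.

\section{Related Work}

\textbf{Self-paced Learning (SPL).} For sample losses $\ell_i(w)\ge0$, a model parameter $w\in\R^d$ and a penalty $R$, the SPL model is
\begin{equation}\label{spl}
\min_{w,\;v\in[0,1]^n}\ R(w)+\sum_{i=1}^n\big(v_i\ell_i(w)+f(v_i,\lambda)\big).
\end{equation}
We display $R$ explicitly, as in \cite{MLM,LMM,GAGA}. The work closest to ours is that of Liu et al.\ \cite{LMM}. They observed that minimizing over $v$ yields a concave function of the losses for any fixed regularizer on $v$, separable or not. The sufficiency parts of Theorems \ref{t3} and \ref{t4} are instances of this observation. The necessity parts are our contribution. Convergence under a prescribed continuation schedule is studied by Peng et al.\ \cite{PKV}.

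\textbf{Reweighting with a Self-tuned Scale.} Repeatedly fitting the $m$ samples of smallest loss decreases the trimmed loss \cite{RVD,SS}. Osama et al.\ \cite{OZS} and Kumar and Amid \cite{KA} obtain soft analogues from an entropy or divergence constraint on normalized weights. Robust statistics has joint objectives for regression and scale \cite{Huber,RY}, and it is known there that direct scale updates can spoil descent \cite{SR}. These works analyze particular schemes, whereas we ask which schemes can have an objective.

\textbf{Cyclic Monotonicity.} By Rockafellar's theorem \cite{Rock}, a map selects subgradients of a convex function exactly when it is cyclically monotone. This property is a classical means of limiting the periods of discrete systems \cite{PPT}. A violation of it is only a list of points, which need not be an orbit of any standard learning problem. The work in Theorem \ref{t1} is to produce such an orbit. Our proofs borrow three known ideas: periodic orbits near resonant eigenvalues \cite{Kuz}, the Jacobian symmetry test for the existence of an objective \cite{RS}, and the recovery of prices from choices in mechanism design \cite{Rochet}.

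\section{SPL with a Loss-dependent Age}

\subsection{SP-regularizers, Age Rules and Latent Objectives}

Let $P=[0,\infty)^n$ be the set of loss vectors and $P^\circ$ its interior. Inequalities between vectors are coordinatewise.

\begin{definition}[SP-regularizer]
For each $\lambda\ge0$, let $f(\cdot,\lambda)$ be convex, lower semicontinuous and nonincreasing on $[0,1]$, and finite on $(0,1]$. We call $f$ an SP-regularizer if, for each $l>0$, the function $v\mapsto vl+f(v,\lambda)$ has a minimizer $v^*(l,\lambda)$ that is nondecreasing in $\lambda$.
\end{definition}

Every regularizer in the sense of \cite{MZJ} qualifies, once it is replaced by its closure and $f(\cdot,0)$ is set to $0$. The function $v^*$ is automatically nonincreasing in $l$. The latent loss of \cite{MZJ} is the concave function
\[
F_\lambda(l)=\int_0^lv^*(s,\lambda)\,ds .
\]
The minimizers of $vl+f(v,\lambda)$ form the interval $[v^*(l+,\lambda),v^*(l-,\lambda)]$, where $v^*(0-,\lambda)=1$. They are thus exactly the supergradients of $F_\lambda$ at $l$ that lie in $[0,1]$.

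An \emph{age rule} is a map $\Lambda:P\to[0,\infty)$, and a \emph{weight rule} is a map $V:P\to[0,1]^n$. We say that $(f,\Lambda)$ \emph{generates} $V$ if each $V_i(\ell)$ minimizes $v\ell_i+f(v,\Lambda(\ell))$. Ties may be broken in any way. The AOS iteration is
\begin{equation}\label{aos}
w^{k+1}\in\arg\min_w\ R(w)+\ip{V(\ell(w^k))}{\ell(w)} .
\end{equation}
If the rule itself is changed from stage to stage, for example by raising a quantile, then (\ref{aos}) describes each stage. A \emph{cycle} is a nonconstant periodic sequence satisfying (\ref{aos}).

\begin{definition}[Latent objective]
A function $\Phi:P\to\R$ is a latent objective of $V$ if
\begin{equation}\label{maj}
\Phi(\ell')\le\Phi(\ell)+\ip{V(\ell)}{\ell'-\ell}\qquad\text{for all }\ell,\ell'\in P.
\end{equation}
\end{definition}

Inequality (\ref{maj}) says that (\ref{aos}) is an MM algorithm for $E(w)=R(w)+\Phi(\ell(w))$, whatever the losses and the penalty. It forces $\Phi$ to be concave, nondecreasing and Lipschitz. In this language, Theorem 1 of \cite{MZJ} states that the constant rule $\Lambda\equiv\lambda$ has the latent objective $\sum_iF_\lambda(\ell_i)$.

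\subsection{AOS Algorithm Revisit: Majorization or Cycling}

\begin{theorem}\label{t1}
For any map $V:P\to[0,1]^n$, the following are equivalent.
\begin{enumerate}
\item[(a)] $V$ has a latent objective.
\item[(b)] Whenever the losses are convex and $R$ is strongly convex, every AOS sequence satisfies $\sum_k\|w^{k+1}-w^k\|^2<\infty$.
\item[(c)] AOS has no cycle on any problem of the form
\begin{equation}\label{test}
\ell_i(w)=|y_i-x_i^Tw|,\quad R(w)=\tfrac12\|w\|^2+\tau\|w\|_1,\quad x_i,w\in\R^2,\ \tau\ge0 .
\end{equation}
\end{enumerate}
If $V$ is $C^1$ on an open set of full measure in $P$, it is enough to require (c) for $\tau=0$.
\end{theorem}

The substance is that (c) implies (a). A rule can lack an objective in two ways. It may move weight toward losses that have grown, which produces a cycle of period two. Or it may have a rotational part. We then scale the features so that AOS is locally close to a rotation of finite order, and adjust them to close an orbit.

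\subsection{Latent Objective Revisit}

We next describe the latent objectives themselves. The first result assumes no continuity of the age rule or of the weights.

\begin{theorem}\label{t2}
Let $f$ be any SP-regularizer, and let $\Lambda$ be nondecreasing in each loss. A function $\Phi:P\to\R$ is a latent objective of some weight rule generated by $(f,\Lambda)$ if and only if it is concave and there is an $h:[0,\infty)\to(-\infty,\infty]$ such that, for all $\ell\in P$,
\begin{equation}\label{maxform}
\Phi(\ell)=\max_{\lambda\ge0}\Big\{\sum_{i=1}^nF_\lambda(\ell_i)-h(\lambda)\Big\},
\end{equation}
with the maximum attained at $\lambda=\Lambda(\ell)$.
\end{theorem}

So the model minimizes the latent loss of \cite{MZJ}, while a monotone age must maximize it against a price $h$. If $h$ is finite at only one point, we recover the fixed-age theorem. For the hard regularizer, $F_\lambda(l)=\min(l,\lambda)$, and $h(\lambda)=(n-m)\lambda$ gives the sum of the $m$ smallest losses.

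For the usual regularizers we can drop both the monotonicity of $\Lambda$ and the side condition of concavity. Call $f$ \emph{affine} if, up to a term depending only on $\lambda$,
\[
f(v,\lambda)=a(v)+\lambda b(v).
\]
Here $a$ and $b$ are convex and lower semicontinuous on $[0,1]$, finite and differentiable on $(0,1)$, and zero at $1$. Moreover $a$ is nonincreasing, $b$ is strictly decreasing, and $0\cdot\infty=0$. Table \ref{tab} lists examples. Put
\[
A(v)=\sum_ia(v_i),\qquad S(v)=\sum_ib(v_i).
\]
The \emph{budget} $S(v)$ measures how much of the data the weights discard.

\begin{table}[ht]
\centering
\caption{The regularizers of \cite{MZJ} in affine form. For the mixture regularizer, the ratio $\kappa=\gamma/\lambda$ is fixed and $\lambda^2$ serves as the age.}\label{tab}
\begin{tabular}{lcc}
\toprule
Regularizer & $a(v)$ & $b(v)$\\
\midrule
hard & $0$ & $1-v$\\
linear & $0$ & $(1-v)^2/2$\\
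mixture & $0$ & $\kappa^2/(v+\kappa)-\kappa^2/(1+\kappa)$\\
LOG & $(v-1-\log v)/\alpha$ & $-\log v$\\
EXP & $(v\log v-v+1)/\alpha$ & $1-v$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{t3}
Let $V$ be generated by an affine regularizer and a continuous age rule. Then $V$ has a latent objective if and only if there is a nondecreasing $\Psi:[0,\infty]\to(-\infty,\infty]$ with $\Psi(0)<\infty$ such that
\begin{equation}\label{minform}
V(\ell)\in\arg\min_{v\in[0,1]^n}\big\{\ip{v}{\ell}+A(v)+\Psi(S(v))\big\}\qquad\text{for all }\ell\in P.
\end{equation}
The minimum value is then a latent objective.
\end{theorem}

A fixed age corresponds to a linear $\Psi$. In general, suppose that some weight lies in $(0,1)$ and that $\Psi$ is differentiable at $S(V(\ell))$. Comparing first-order conditions gives
\[
\Lambda(\ell)=\Psi'\big(S(V(\ell))\big).
\]
In this sense the age may respond to the losses only through the budget.

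\subsection{Scale-free and Quantile Rules}

A weight rule is \emph{scale-free} if $V(t\ell)=V(\ell)$ for all $t>0$. This independence of units is a main reason for computing the age from the losses.

\begin{theorem}\label{t4}
Let $V$ be scale-free and generated by an affine regularizer with $a=0$ and an arbitrary age rule. If $S(V(\ell))$ is not constant on $P^\circ$, then AOS has a cycle of period two on a problem (\ref{test}) with $\tau=0$ and one nonzero feature. If $S(V(\ell))=\rho$ on $P^\circ$, then (\ref{maj}) holds for all $\ell\in P^\circ$ and $\ell'\in P$ with
\begin{equation}\label{budget}
\Phi_\rho(\ell)=\min\{\ip{v}{\ell}:\ v\in[0,1]^n,\ S(v)\le\rho\}.
\end{equation}
\end{theorem}

For the hard regularizer, the trimmed loss (allowing one fractional weight) is therefore the only scale-free objective. For the linear regularizer, whose weights are $(1-\ell_i/\lambda)_+$, the age must solve
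\begin{equation}\label{lin}
\tfrac12\sum_i\min(\ell_i/\lambda,1)^2=\rho .
\end{equation}
The left side is monotone in $\lambda$, so bisection finds the age. The two rules mentioned in the Introduction fare differently. Let $\ell_{(m)}$ denote the $m$-th smallest loss.

\begin{corollary}\label{c5}
In each of the following cases there is no latent objective, and AOS cycles on some problem (\ref{test}).
\begin{enumerate}
\item[(i)] $\Lambda(\ell)=\phi(\ell_{(m)})$, where $1<m<n$ and $\phi$ is an increasing bijection of $[0,\infty)$, and $v^*$ is continuous on $(0,\infty)^2$ and not independent of $\lambda$ there.
\item[(ii)] $f$ is the hard regularizer, with ties always kept or always dropped, $n\ge3$, and $\Lambda(\ell)=\mathrm{mean}(\ell)+\kappa\,\mathrm{sd}(\ell)$ with $0\le\kappa<\sqrt{n-1}$. The variance is normalized by $n$.
\end{enumerate}
\end{corollary}

Case (i) covers the linear, LOG and EXP regularizers, and the mixture regularizer with either $\gamma$ or $\gamma/\lambda$ fixed.

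\section{A Least Squares Example}

Cycling also occurs with the squared loss and no penalty. Take $\ell_i(w)=(y_i-x_iw)^2$ for $w\in\R$, $R=0$, the linear regularizer, and the median loss as the age. Let the samples $(x_i,y_i)$ be
\[
(2,0),\quad(1,5),\quad(100,104),\quad(1,200),\quad(1,-200).
\]
For $w\in[0,1]$ we have $\ell_1\le4$, $16\le\ell_2\le25$ and $\ell_2\le\ell_3<\min(\ell_4,\ell_5)$. The age is thus $\ell_3$, and only the first two samples can have positive weight. The next iterate is
\[
w^+=\frac{5\theta}{4+\theta}\in[0,1],\qquad\theta=\frac{v_2}{v_1}=\frac{\ell_3-\ell_2}{\ell_3-\ell_1}.
\]
If $w\le1/2$, then $1-\theta\le25/(54^2-1)$, which gives $w^+>0.993$. If $w\ge0.993$, then $\ell_3\le4.7^2$ and $\theta\le6.09/18.09$, which gives $w^+<0.4$. From every start in $[0,1/2]$, the iterates therefore alternate forever between $[0,1/2]$ and $[0.993,1]$. By continuity, one such start lies on an exact cycle.

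Now keep the data and the regularizer, but choose the age from (\ref{lin}) with $\rho=3/2$. A positive solution exists because at most one loss vanishes. The resulting weights attain the minimum in (\ref{budget}), and the largest of them is at least $1-\sqrt{3/5}>1/5$. Each step therefore lowers $\Phi_\rho(\ell(w))$ by at least $|w^+-w|^2/5$, and the steps tend to zero from every start.

\section{Conclusion}

We have extended the MM interpretation of SPL to ages computed from the losses, and shown that it is the only way to exclude cycles on all penalized convex problems. The admissible monotone and continuous age rules have the variational forms (\ref{maxform}) and (\ref{minform}). For scale-free soft weighting, the quantity to prescribe is the budget and not the number of selected samples.

Two cases lie outside the classification. One is rules that remember earlier losses. The other arises if only problems with $R=0$ are of interest. The weights then matter only up to a common factor, and further rules, such as those of S-estimators \cite{RY}, have a descent function.

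\section*{Appendix A: Proof of Theorem \ref{t1}}

Assume (a), and let $R$ be $\sigma$-strongly convex. The function minimized in (\ref{aos}) is then $\sigma$-strongly convex, so (\ref{maj}) gives
\[
E(w^{k+1})\le E(w^k)-\tfrac\sigma2\|w^{k+1}-w^k\|^2 .
\]
Since $E\ge\min R+\Phi(0)$, (b) follows. Clearly (b) implies (c). From now on assume (c).

We use the following standard facts. A map $M$ on an open set is monotone if $\ip{M(z)-M(z')}{z-z'}\ge0$. Such a map is continuous almost everywhere. It has a maximal monotone extension $\bar M$, whose values are convex and are single points wherever $M$ is continuous. For $\epsilon>0$, the resolvent $J=(I+\epsilon\bar M)^{-1}$ is defined everywhere and satisfies
\[
\ip{J(x)-J(x')}{x-x'}\ge\|J(x)-J(x')\|^2 .
\]
The maps $(I-J)/\epsilon$ are pointwise bounded in norm by $\|M\|$ and tend to $M$ almost everywhere as $\epsilon\to0$ \cite{AA,Brezis}. A Lipschitz map is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set. Outside a set of arbitrarily small measure, it and its derivative agree with those of a $C^1$ map \cite{EG}.

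\emph{1. Realizing planar orbits.} Let $B\in\R^{n\times2}$, $p\in\R^n$, $g\in\R^2$, and let $K$ be symmetric positive definite. Suppose that a nonconstant periodic sequence satisfies
\begin{equation}\label{planar}
z^{k+1}=g+KB^TV(p-Bz^k),\qquad p-Bz^k\in P.
\end{equation}
Put $X=BK^{1/2}$, $y=p-Bg$ and $w^k=K^{-1/2}(z^k-g)$. Then $y-Xw^k=p-Bz^k\ge0$ and $w^{k+1}=X^Tv$, where $v=V(y-Xw^k)$. Now
\begin{equation}\label{lower}
R(w)+\sum_iv_i|y_i-x_i^Tw|\ \ge\ R(w)+\ip{v}{y-Xw}.
\end{equation}
For $\tau=0$, the point $w^{k+1}$ minimizes the right side and gives equality. So $(w^k)$ is a cycle. By (c), no sequence (\ref{planar}) exists.

It follows that
\begin{equation}\label{mono}
\ip{V(\ell)-V(\ell')}{\ell-\ell'}\le0\qquad\text{for all }\ell,\ell'\in P.
\end{equation}
Indeed, suppose that the left side equals $\delta>0$, and put $\xi=\ell-\ell'$. The scalar map $z\mapsto\delta^{-1}\ip{\xi}{V(\ell-z\xi)-V(\ell')}$ exchanges $0$ and $1$. This is (\ref{planar}) with one nonzero feature.

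\emph{2. Reduction to a plane.} By (\ref{mono}), $V$ is measurable. Suppose that $\partial_jV_i=\partial_iV_j$ on $P^\circ$ for all $i,j$, in the sense of distributions. Let $\eta$ be a smooth probability density supported in $(1,2)^n$, and put $V_\delta(\ell)=\int V(\ell+\delta u)\eta(u)\,du$. Then $V_\delta=\nabla\Phi_\delta$ on $P$ for some $\Phi_\delta$ with $\Phi_\delta(0)=0$. For $\xi=\ell'-\ell$ and $0<t\le1$, (\ref{mono}) gives $\ip{V_\delta(\ell+t\xi)-V(\ell)}{\xi}\le2n\delta/t$. Hence
\[
\Phi_\delta(\ell')-\Phi_\delta(\ell)\le\ip{V(\ell)}{\xi}+\int_0^1\min\{\|\xi\|_1,2n\delta/t\}\,dt .
\]
The $\Phi_\delta$ are uniformly Lipschitz, so they converge along some sequence $\delta\to0$. The limit satisfies (\ref{maj}).

It remains to exclude that $\partial_jV_i\ne\partial_iV_j$ for some $i,j$. In that case let $B=(e_i,e_j)$ and
\[
D=\{z\in\R^2:p-Bz\in P^\circ\},\qquad M(z)=B^TV(p-Bz).
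\]
The map $M$ is bounded and monotone. By Fubini's theorem, its distributional curl on $D$ is nonzero for a non-null set of $p$. Fix such a $p$.

\emph{3. A point of rotation.} For some $\epsilon>0$, the set
\[
Z=\{x:\ J(x)\in D,\ J'(x)\text{ exists and is not symmetric}\}
\]
has positive measure. Otherwise $(I-J)/\epsilon$ would be curl-free near any given compact subset of $D$ for small $\epsilon$, and its limit $M$ would be curl-free.

A nonsymmetric $2\times2$ matrix with positive semidefinite symmetric part has positive determinant. So $J'(x)$ is invertible for $x\in Z$. Let $z=J(x)$. The fiber $J^{-1}(z)=z+\epsilon\bar M(z)$ is convex and has $x$ as an isolated point, so it equals $\{x\}$. As $z'\to z$, the bounded points $z'+\epsilon M(z')$ can accumulate only in this fiber, so they tend to $x$. Inverting the first-order expansion of $J$ at $x$ shows that $M$ is differentiable at $z$, with
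\[
M'(z)=(J'(x)^{-1}-I)/\epsilon .
\]
This matrix is nonsymmetric. Its symmetric part is positive semidefinite, so its determinant is positive.

Take a $C^1$ map $\tilde J$ that agrees with $J$, together with its derivative, on a set $Z_0\subset Z$ of positive measure. Since $J'=I$ almost everywhere on $\{J(x)=x\}$, there is a density point $x_0\in Z_0$ with $J(x_0)\ne x_0$. Put $z_0=J(x_0)$, $H=M'(z_0)$ and $\tilde M=(\tilde J^{-1}-I)/\epsilon$, using the local inverse at $x_0$. Then $M(z_0)\ne0$, the map $\tilde M$ is $C^1$ near $z_0$, and $\tilde M'(z_0)=H$. Moreover $\tilde M=M$ on a set $Y\subset J(Z)$ that contains $z_0$ and has density one there. Let $H_s$ be the symmetric part of $H$.

\emph{4. The case $H_s\ne0$.} Consider the open cone of positive definite $K$ for which $KH$ has an eigenvalue $\mu(K)$ with positive imaginary part. It is nonempty: in the polar decomposition $H=H_0O$, the rotation $O$ is not $\pm I$, so $K=H_0^{-1}$ qualifies. The gradients of $\mathrm{tr}(KH)$ and $\det(KH)$ with respect to $K$ are $H_s$ and $\det(KH)K^{-1}$. They are independent except on at most one ray. Off that ray, $\mu(\cdot)$ is a submersion onto an open cone in $\mathbb C$. This cone contains a nonreal $\mu_0$ with $\mu_0^q=1$ for some $q$. Near $\mu_0$ there is a smooth right inverse $\mu\mapsto K_\mu$.

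Let $\Gamma_\mu:\mathbb C\to\R^2$ be the real-linear isomorphism sending $1$ to $(1,0)^T$ and $\mu$ to $K_\mu H(1,0)^T$. By the Cayley--Hamilton theorem, $K_\mu H\Gamma_\mu\zeta=\Gamma_\mu(\mu\zeta)$. Define
\[
\Theta_{\mu,t}(\zeta)=t^{-1}\Gamma_\mu^{-1}K_\mu\big(\tilde M(z_0+t\Gamma_\mu\zeta)-M(z_0)\big),\qquad\Theta_{\mu,0}(\zeta)=\mu\zeta .
\]
This map and its first derivatives in $(\mu,\zeta)$ are continuous in $(\mu,\zeta,t)$, for $\mu$ near $\mu_0$, $|\zeta|<2$ and small $t$. Consider the equation $\Theta_{\mu,t}^q(\zeta)=\zeta$ for the $q$-th iterate. At $t=0$ it reads $(\mu^q-1)\zeta=0$, and its derivative in $\mu$ at $(\mu_0,1)$ is invertible. The implicit function theorem gives a solution $\mu=\mu_t(\zeta)$ for small $t$ and for $\zeta$ in a closed disc $\Delta$ about $1$. As $t\to0$, $\mu_t\to\mu_0$ in $C^1(\Delta)$.

With this $\mu$, the maps $\psi_{k,t}(\zeta)=\Gamma_\mu\Theta^k_{\mu,t}(\zeta)$, $0\le k<q$, converge in $C^1(\Delta)$ to the linear isomorphisms $\zeta\mapsto\Gamma_{\mu_0}(\mu_0^k\zeta)$. They are therefore uniformly bi-Lipschitz for small $t$. Since $Y$ has density one at $z_0$, the measure of $\{\zeta\in\Delta:z_0+t\psi_{k,t}(\zeta)\notin Y\}$ tends to zero. So for small $t>0$ there is a $\zeta$ for which all $q$ points $z^k=z_0+t\psi_{k,t}(\zeta)$ lie in $Y$. They form a nonconstant periodic orbit of $z\mapsto z_0+K_\mu(M(z)-M(z_0))$. This contradicts Step 1.

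\emph{5. The case $H_s=0$.} Now $H=\kappa\Omega$ with $\kappa\ne0$ and $\Omega(z_1,z_2)=(-z_2,z_1)$. Choose a matrix $L$ with $\det L=2/\kappa$ and $L^TM(z_0)=(1,1)$. Then $L^THL=2\Omega$. For small $r>0$, put
\[
\bar w=(r,r),\qquad X=BL,\qquad y=p-Bz_0+X\bar w,\qquad\tau=1-r .
\]
For $\|w\|\le10r$ the residuals $y-Xw$ are positive, and
\[
X^TV(\ell(w))=L^TM(z_0+L(w-\bar w))=(1,1)+2\Omega(w-\bar w)+o(r).
\]
The right side of (\ref{lower}) is minimized by soft thresholding this vector, that is, at
\[
w^+=\big(\bar w+2\Omega(w-\bar w)+o(r)\big)_+ .
\]
If $\|w^+\|\le10r$, equality holds in (\ref{lower}) at $w^+$, so $w^+$ is the AOS step. Starting from $0$, we obtain $(3r,0)$, $(3r,5r)$ and $(0,5r)$, each up to $o(r)$. The next iterate is $((-7r,-r)+o(r))_+$, which is exactly $0$. This cycle contradicts (c), and (a) is proved.

\emph{6. The last assertion.} Only Step 5 used $\tau>0$. Suppose that $V$ is $C^1$ on an open set of full measure. In Step 2 we may choose $p$ so that the same is true of $M$. Since $J(Z)$ has positive measure, there is a disc on which $M$ is $C^1$ with nonsymmetric derivative. If this derivative has a nonzero symmetric part at some point, Step 4 applies there with $\tilde M=M$. Otherwise $\ip{M(z)-M(z')}{z-z'}=0$ on the disc. Translate so that its center is $0$ and $M(0)=0$. Then $\ip{M(z)}{z'}=-\ip{M(z')}{z}$, so $M$ is linear and equals $\kappa\Omega$ with $\kappa\ne0$. The choice $K=|\kappa|^{-1}I$ gives orbits (\ref{planar}) of period four. \hfill$\square$

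\section*{Appendix B: Proof of Theorem \ref{t2}}

Write $G_\lambda(\ell)=\sum_iF_\lambda(\ell_i)$.

\emph{Sufficiency.} By (\ref{maxform}), $\Phi$ is nondecreasing and $1$-Lipschitz in each coordinate. Being concave, it has a supergradient $V(\ell)\in[0,1]^n$ at each $\ell\in P$; on the boundary, take a limit from $P^\circ$. For $\lambda=\Lambda(\ell)$, the function $G_\lambda-h(\lambda)$ lies below $\Phi$ and touches it at $\ell$. So $V(\ell)$ is also a supergradient of $G_\lambda$ at $\ell$, which means that $(f,\Lambda)$ generates $V$.

\emph{Necessity.} Let $\Phi$ be a latent objective of a generated rule $V$. Fix $\lambda$ in the range of $\Lambda$ and put $W=\Phi-G_\lambda$. Let $U^+$ and $U^-$ be the closures of $\{\Lambda\ge\lambda\}$ and $\{\Lambda\le\lambda\}$. We first claim that, for $p,q\in P$,
\begin{equation}\label{updown}
W(q)\ge W(p)\quad\text{if }\ q\ge p\in U^+\ \text{ or }\ q\le p\in U^- .
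\end{equation}
On any line in the direction $e_i$, the derivative of $W$ is $V_i(\ell)-v^*(\ell_i,\lambda)$ almost everywhere. Since $v^*$ is monotone in the age, this is almost everywhere nonnegative where $\Lambda\ge\lambda$ and nonpositive where $\Lambda\le\lambda$. Moving one coordinate at a time proves (\ref{updown}) for $p$ in these two sets. For a limit $p$ of such points $p^k$, compare $p^k$ with $\max(p^k,q)$, respectively $\min(p^k,q)$, and pass to the limit.

For $p\in U^+\cap U^-$ and $t\ge-p_i$, (\ref{updown}) and (\ref{maj}) give
\[
F_\lambda(p_i+t)-F_\lambda(p_i)\le\Phi(p+te_i)-\Phi(p)\le tV_i(p).
\]
Hence $V(p)$ is a supergradient of both $\Phi$ and $G_\lambda$ at $p$. Along a Lipschitz path $\gamma$ in $U^+\cap U^-$, both functions therefore have derivative $\ip{V(\gamma)}{\dot\gamma}$ almost everywhere. So $W$ is constant along such a path.

Now let $\Lambda(\ell)=\lambda$, let $\ell'\in P$, and put $N=\|\ell-\ell'\|_\infty$. Let $\pi$ be the coordinatewise projection onto the box with corners $\min(\ell,\ell')$ and $\max(\ell,\ell')$. For $t\in[0,1]$ define
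\[
p(t,s)=\pi\big((1-t)\ell+t\ell'+s\one\big),\qquad s(t)=\inf\{s\ge-N:\Lambda(p(t,s))\ge\lambda\}.
\]
We have $p(t,-N)\le\ell\le p(t,N)$. So $s(t)\le N$, and $\gamma(t)=p(t,s(t))$ lies in $U^+\cap U^-$. Since $p(t',s+N|t-t'|)\ge p(t,s)$, the function $s(\cdot)$ is Lipschitz, and so is $\gamma$. Also $\gamma(0)\le\ell$, and $\gamma(1)$ is comparable with $\ell'$. Thus (\ref{updown}) gives
\[
W(\ell)\le W(\gamma(0))=W(\gamma(1))\le W(\ell').
\]
So $W$ attains its minimum at every point where $\Lambda=\lambda$. Put $h(\lambda)=-\min W$, and put $h=\infty$ outside the range of $\Lambda$. This gives (\ref{maxform}). \hfill$\square$

\section*{Appendix C: Proof of Theorem \ref{t3}}

If (\ref{minform}) holds, the minimum value is a finite minimum of affine functions of $\ell$, and the one with slope $V(\ell)$ is active at $\ell$. This gives (\ref{maj}).

Conversely, let $\Phi$ be a latent objective and put
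\[
c(v)=\sup_{\ell\in P}\{\Phi(\ell)-\ip{v}{\ell}\}.
\]
This function is lower semicontinuous and nonincreasing, and $c(\one)=\Phi(0)$. Let $C=c-A$ on $\{v\in[0,1]^n:A(v)<\infty\}$, a set that contains every $V(\ell)$. We will show that on this set
\begin{equation}\label{claim}
S(u)\le S(v)\quad\Longrightarrow\quad C(u)\le C(v).
\end{equation}
Then $\Psi(s)=\inf\{C(v):S(v)\ge s\}$ is nondecreasing, $\Psi(0)=\Phi(0)$ and $C=\Psi\circ S$. The function minimized in (\ref{minform}) becomes $\ip{v}{\ell}+c(v)$. This is at least $\Phi(\ell)$, with equality at $v=V(\ell)$ by (\ref{maj}), as required.

\emph{1. Supergradients of $\Phi$.} Extend $a$ and $b$ affinely beyond $1$ to $C^1$ functions on $(0,\infty)$. If $z\in(0,\infty)^n$ is a supergradient of $\Phi$ at $\ell\in P$, then
\begin{equation}\label{kkt}
\ell_i+a'(z_i)+\Lambda(\ell)b'(z_i)\le0,\quad\text{with equality if }z_i<1 .
\end{equation}
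The inequality is trivial if $\ell_i=0$. Otherwise, monotonicity of supergradients gives $z_i\le V_i(\ell-te_i)$ for small $t>0$. The convex function minimized by $V_i(\ell-te_i)$ thus has nonpositive derivative at $z_i$:
\[
\ell_i-t+a'(z_i)+\Lambda(\ell-te_i)b'(z_i)\le0 .
\]
Let $t\to0$ and use the continuity of $\Lambda$. If $z_i<1$, the relation $z_i\ge V_i(\ell+te_i)$ gives the reverse inequality in the same way.

\emph{2. The main case.} Let $v\in(0,1]^n$ and $u\in(0,1)^n$, with $S(u)<S(v)$ and $c(v)<\infty$. For $t\in[0,1]$ define $r(t)\in(0,1]$ by
\[
\gamma(t)=r(t)\big((1-t)v+tu\big),\qquad S(\gamma(t))=(1-t)S(v)+tS(u).
\]
There is a unique solution, because $S$ is convex and strictly decreasing on the cube. Since $\gamma(t)\ne\one$ and $b'<0$ on $(0,1)$, the implicit function theorem shows that $\gamma$ is a $C^1$ path from $v$ to $u$. Along it, $\ip{\nabla S(\gamma)}{\dot\gamma}=S(u)-S(v)<0$. The equality $\gamma_i(t)=1$ can hold only at $t=0$, and then $\dot\gamma_i(0)\le u_i-1<0$. By compactness there is a $\delta>0$ such that, whenever $z\ge\gamma(t)$ and $\|z-\gamma(t)\|\le\delta$,
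\begin{equation}\label{tube}
\ip{\nabla S(z)}{\dot\gamma(t)}\le0,\qquad\text{and }\ \dot\gamma_i(t)\le0\ \text{ if }z_i\ge1 .
\end{equation}

Consider the Moreau envelope
\[
c_\epsilon(x)=\max_{\ell\in P}\{\Phi(\ell)-\ip{x}{\ell}-\tfrac\epsilon2\|\ell\|^2\}.
\]
It increases to $c$ as $\epsilon\downarrow0$. It is $C^1$, and its gradient is minus the maximizer. Let $\ell(t)$ be the maximizer at $x=\gamma(t)$. Then $z(t)=\gamma(t)+\epsilon\ell(t)$ is a supergradient of $\Phi$ at $\ell(t)$. Comparing with $\ell=0$ and using strong concavity,
\begin{equation}\label{near}
\|z(t)-\gamma(t)\|^2\le2\epsilon\big(c_\epsilon(\gamma(t))-\Phi(0)\big).
\end{equation}
As long as $\|z-\gamma\|\le\delta$, (\ref{kkt}) and (\ref{tube}) give
\[
\frac{d}{dt}c_\epsilon(\gamma)=-\ip{\ell}{\dot\gamma}\le\ip{\nabla A(z)+\Lambda(\ell)\nabla S(z)}{\dot\gamma}\le\ip{\nabla A(z)}{\dot\gamma}.
\]
The last term is at most a constant $\beta\ge0$ independent of $\epsilon$. Take $\epsilon$ so small that $2\epsilon(c(v)+\beta+1-\Phi(0))\le\delta^2$. By (\ref{near}), the estimate holds until $c_\epsilon(\gamma(t))$ first reaches $c(v)+\beta+1$. But then this value is never reached on $[0,1]$. So the estimate holds throughout, and $z\to\gamma$ uniformly as $\epsilon\to0$. Integrating and passing to the limit gives $c(u)-c(v)\le A(u)-A(v)$, that is, $C(u)\le C(v)$.

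\emph{3. The remaining cases.} If $v$ has zero coordinates, apply Step 2 to $\max(v,\eta\one)$ and let $\eta\downarrow0$. The value of $c$ at these points is at most $c(v)$, while $A$ and $S$ converge to $A(v)$ and $S(v)$. Finally, let $u$ be arbitrary with $S(u)\le S(v)$. If $S(v)=0$, then $u=v=\one$. Otherwise choose $u^0\in(0,1)^n$ with $S(u^0)<S(v)$. The case already proved applies to $(1-\eta)u+\eta u^0$. Letting $\eta\downarrow0$ and using the lower semicontinuity of $c$ gives (\ref{claim}). \hfill$\square$

\section*{Appendix D: Proofs of Theorem \ref{t4} and Corollary \ref{c5}}

\emph{Proof of Theorem \ref{t4}.} The vector $V(\ell)$ minimizes $\ip{v}{\ell}+\Lambda(\ell)S(v)$. If $S(V(\ell))=\rho$, it therefore attains the minimum in (\ref{budget}). This proves the second assertion.

Suppose that there is no cycle of the stated kind. By Step 1 of Appendix A, (\ref{mono}) holds. Replace $\ell$ by $t\ell$ there and let $t\to\infty$. This gives
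\begin{equation}\label{hom}
\Phi(\ell):=\ip{V(\ell)}{\ell}\le\ip{V(\ell')}{\ell}\qquad\text{for all }\ell,\ell'\in P.
\end{equation}
If $V$ vanishes at some point, then $V=0$ on $P^\circ$ and we are done. Otherwise $\Phi$ is concave and positive on $P^\circ$. Fix a closed segment in $P^\circ$. Comparing $V(\ell)$ with $\eta\one$ gives $\Phi(\ell)\le\eta\|\ell\|_1+nb(\eta)\Lambda(\ell)$. Taking $\eta>0$ small shows that $\Lambda\ge\lambda_0$ on the segment, for some $\lambda_0>0$. In particular $s(\ell)=S(V(\ell))$ is finite there.

For $\ell,\ell'$ on the segment, the optimality of $V(\ell')$ and (\ref{hom}) give
\[
\Lambda(\ell')\big(s(\ell')-s(\ell)\big)\le\ip{V(\ell)-V(\ell')}{\ell'}\le\ip{V(\ell)-V(\ell')}{\ell'-\ell}.
\]
The last expression is symmetric in $\ell$ and $\ell'$, so it bounds $\lambda_0|s(\ell')-s(\ell)|$. Apply this bound to $N$ equal pieces of $[\ell,\ell']$ and add. The sum telescopes, giving
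\[
\lambda_0|s(\ell')-s(\ell)|\le N^{-1}\ip{V(\ell)-V(\ell')}{\ell'-\ell}.
\]
Letting $N\to\infty$ shows that $s$ is constant. \hfill$\square$

\emph{Proof of Corollary \ref{c5}.} (i) Here $V$ is continuous on $P^\circ$, so a latent objective would be $C^1$ there with gradient $V$. Let $l>0$ lie outside an interval $[t,t']\subset(0,\infty)$. Let $\ell_1$ vary near $l$ and $\ell_2$ over $[t,t']$. Since $1<m<n$, we can fix the other losses so that $\ell_{(m)}=\ell_2$ throughout. On this rectangle, $\partial_2\Phi=v^*(\ell_2,\phi(\ell_2))$ does not depend on $\ell_1$. Hence $\partial_1\Phi=v^*(\ell_1,\phi(\ell_2))$ does not depend on $\ell_2$. So $t\mapsto v^*(l,\phi(t))$ is constant on $(0,l)$ and on $(l,\infty)$, and by continuity on $(0,\infty)$. This holds for every $l$, contrary to the hypothesis. Theorem \ref{t1} now provides a cycle.

(ii) The rule is scale-free, and $S(V(\ell))$ counts the dropped samples. This count is $1$ at $(1,\dots,1,2)$, and it is $0$ or $n-1$ at $(1,2,\dots,2)$. Theorem \ref{t4} provides a cycle, and Theorem \ref{t1} then excludes a latent objective. \hfill$\square$

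\end{document}
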